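# Exact Prediction Uncertainty Bounds for Most Test Inputs in Learning with Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

When missing training entries are only known to lie in intervals, the prediction of the trained model also ranges over an interval. The IPUB method of Hanada, Takada, Sakuma and Takeuchi bounds this range by enclosing all possible models in a sphere. If $\mu$ is the average uncertainty per training instance, the true range has length $O(\mu)$ for smooth losses, while the IPUB bound typically has length $\Omega(\sqrt\mu)$.

We give a method that recovers the true range for most test inputs. For $L_2$-penalized logistic regression with an intercept feature, $k$ retrainings yield bounds that are valid for every test input. They are within $O(4^{-k}\mu^2)$ of the true endpoints for all but an $\tilde O(\mu)$ fraction of test directions, whatever the number of features. For the remaining directions the error is $O(\mu^2)$, and no polynomial-time method improves this exponent for all inputs unless P = NP. The proof rests on a dimension-free isolation lemma for Gaussian linear objectives.

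## 1 Introduction

This paper concerns regression and classification models trained on data with missing entries. Deleting incomplete instances or imputing a single value hides the effect of these entries on a prediction. Multiple imputation reveals the effect, but only relative to a probabilistic model of the missing values.

Hanada et al. [1] describe each missing value by an interval and ask for the smallest and largest prediction over all completions of the training set. Their main theorem places all the resulting models in one sphere, computed from a duality gap. The sphere is cheap and safe, but it comes with no guarantee of tightness. A user who receives a wide interval cannot tell whether the width is due to the data or to the bound.

We propose the *certified refinement* method. It starts from a sphere no larger than that of [1]. For a given test input, it then alternates between retraining the model and re-imputing every incomplete row. The method has two advantages.

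The first is that it returns a safe bound together with an explicit completion. The true endpoint lies between the bound and the prediction of that completion, so the remaining error is observable.

The second, which is our main result, is that this error tends to zero geometrically for most test inputs when the amount of uncertainty is small. Thus $O(\log(1/\varepsilon))$ trainings solve a nonconvex problem globally to accuracy $\varepsilon$, with a certificate. The intervals may be wide, and the number of missing entries may grow almost linearly with the sample size.

### 1.1 Related works and our contributions

The duality-gap approach was developed further in [2]. Zhu et al. [3] enclose the possible ridge regression models in a zonotope, and Sosnin et al. [4] propagate bounds through gradient descent. These results guarantee safety rather than exactness. Gray and Ferson [5] study logistic regression with interval data.

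Efficient exact results exist for other questions, such as prediction ranges of least squares with uncertain labels [6] and the existence of a model that is optimal for all completions [7]. For uncertain features, recent exact approaches use mixed-integer programming [8] or, for poisoning of logistic regression, spatial branch-and-bound [9]. They have no polynomial running-time guarantee, and related interval regression problems are NP-hard [10].

Our main contribution is Theorem 3. To our knowledge, it is the first guarantee that logarithmically many trainings compute and certify the true prediction range under interval-valued features. Theorems 1 and 2 are simpler bounds that hold more generally. Theorem 4 shows that some exceptional test inputs are unavoidable.

Several ingredients come from earlier work.

- Modifying training data by means of influence functions is a standard poisoning technique [11, 12]. Second-order remainder estimates like our Lemma 1 are also standard [13].
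- The principle that a random linear objective isolates its optimum appears in [14, 15] and, as generic quadratic growth, in [16].
- Ding, Eldan and Zhai [17, Lemma 2.3] use Gaussian resampling to bound the size of a near-optimal set at one level.

Our Lemma 2 combines this resampling idea with a maximal inequality to control all levels at once, with no additive error. This is what permits convergence to the exact value.

**Notations.** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $e_j$ a coordinate vector, and $\phi^*$ the convex conjugate of $\phi$. The vectors $g,g'$ are independent standard Gaussians in $\mathbb R^d$.

## 2 Problem Setup and Technical Preliminaries

### 2.1 Problem Setup

The $i$-th training input lies in a box $\mathcal X_i=[\underline x_i,\overline x_i]\subset\mathbb R^d$, whose endpoints agree in the observed coordinates. There are $M\ge1$ missing entries, and $\mathcal I$ is the set of incomplete rows. A *completion* is a matrix $A$ with rows $a_i\in\mathcal X_i$. The rows of a second completion $B$ are written $b_i$.

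Let $\ell_i=\ell(y_i,\cdot)$ be finite convex losses, and let $\rho(w)=\sum_j\rho_j(w_j)$ be a finite $\lambda$-strongly convex penalty. Define

$$P_A(w)=\frac1n\sum_{i\in[n]}\ell_i(a_i^\top w)+\rho(w),\qquad w(A)=\arg\min_wP_A(w).$$

The set $\mathcal W^*$ of all models $w(A)$ is compact. For a test input $x$, put

$$F(A)=x^\top w(A),\qquad F^*=\max_AF(A).$$

We only discuss $F^*$. The lower endpoint is obtained by replacing $x$ with $-x$, and a monotone link such as the sigmoid can be applied afterwards.

The amount of uncertainty is measured by

$$\mu=\frac1n\sum_{i\in[n]}\|\overline x_i-\underline x_i\|.$$

We let $m\ge2$ be one plus the largest number of missing entries in a row.

### 2.2 Technical Preliminaries

The dual objective is

$$D_A(\alpha)=-\frac1n\sum_i\ell_i^*(-\alpha_i)-\rho^*(A^\top\alpha/n).$$

By Fenchel duality, $\max D_A=\min P_A$. An optimal pair satisfies $-\alpha_i\in\partial\ell_i(a_i^\top w)$ and $w=\nabla\rho^*(A^\top\alpha/n)$.

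Theorem 1 needs nothing more. The later results use the following conditions.

**Definition 1 (smooth problem).** A problem is *smooth* if:

- $\rho(w)=\frac\lambda2\|w\|^2$ with $0<\lambda\le1$;
- every $\mathcal X_i$ lies in the unit ball;
- every $\ell_i$ is $C^3$, and $|\ell_i'|,|\ell_i''|,|\ell_i'''|\le1$ at $a^\top w$ for all $a\in\mathcal X_i$ and $w\in\operatorname{conv}\mathcal W^*$.

The numerical bounds are normalizations, obtained by rescaling the features and the objective. The logistic loss satisfies the derivative bounds everywhere. In a smooth problem $\mu\le2|\mathcal I|/n$, so $\mu$ is small if the intervals are narrow or if a small fraction of rows is incomplete.

The gradient and Hessian contributed by one row are

$$G_i(a,w)=\ell_i'(a^\top w)\,a,\qquad J_i(a,w)=\ell_i''(a^\top w)\,aa^\top.$$

**Definition 2 (regular problem).** A smooth problem is *$\kappa$-regular*, where $\kappa\ge1$, if

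$$\|J_i(b,w)-J_i(a,w)\|\le\kappa\|G_i(b,w)-G_i(a,w)\|$$

for all $i$, all $a,b\in\mathcal X_i$ and all $w\in\mathcal W^*$.

Let $o_i$ be row $i$ with its missing entries replaced by zero.

**Proposition 1.** Consider a smooth problem with $\|o_i\|\ge\nu>0$ for all $i\in\mathcal I$. Let $c\ge1$, and suppose that every $i\in\mathcal I$ satisfies one of the following.

1. $\ell_i''\le c|\ell_i'|$ and $|\ell_i'''|\le c\ell_i''$ at $a^\top w$, for all $a\in\mathcal X_i$ and $w\in\mathcal W^*$.
2. $\ell_i$ is quadratic, the row has a single missing coordinate $j$, and $|w_j|\ge1/c$ on $\mathcal W^*$.

Then the problem is $(5c/\nu)$-regular.

The logistic loss always satisfies condition 1 with $c=1$, and an intercept feature supplies $\nu$. For the squared loss, condition 1 says that the residual of the row stays away from zero.

Let $\mathcal B_i$ consist of the vectors $e_j$ for the missing coordinates of row $i$, together with $o_i/\|o_i\|$ if $o_i\ne0$. It is an orthonormal basis of a subspace $V_i\supseteq\mathcal X_i$ of dimension at most $m$. With $\Pi_i$ the orthogonal projection onto $V_i$, define

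$$\|x\|_{\mathcal X}=\max_{i\in[n]}\|\Pi_ix\|\le\|x\|,\qquad \gamma=\min\{\sqrt d,\ \sqrt m+\sqrt{2\log n}\}.$$

Gaussian concentration for 1-Lipschitz functions [18] gives

$$\mathbb E\|g\|_{\mathcal X}\le\gamma,\qquad \Pr[\|g\|_{\mathcal X}>\gamma+t]\le e^{-t^2/2}\quad(t\ge0).\tag{1}$$

We also use Hopf's maximal ergodic inequality [19]. If $T$ is a Markov operator preserving a probability measure and $\varphi\ge0$ is integrable, then

$$\Pr\Big[\sup_{k\ge1}\frac1k\sum_{j=0}^{k-1}T^j\varphi>s\Big]\le\frac{\mathbb E\varphi}{s}\qquad(s>0).\tag{2}$$

## 3 Proposed Method

The method has three steps. All proofs are in Appendix A.

**Step 1.** Train one model and compute a sphere containing $\mathcal W^*$.

**Step 2.** For a test input, compute a bound with error $O(\mu^2)$ without retraining.

**Step 3.** Refine the bound by retraining.

Every step gives a valid bound, and we report the smallest. The result is therefore never worse than IPUB.

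### 3.1 Step 1

Choose a completion $A_0$ with primal and dual solutions $w',\alpha'$. Put $t'=A_0w'$ and $v'=A_0^\top\alpha'/n$. Let $[t_i^-,t_i^+]$ and $[v_j^-,v_j^+]$ be the ranges of $(Bw')_i$ and $(B^\top\alpha'/n)_j$ over completions $B$. For $\theta\in\{0,1\}$, define

$$\begin{aligned}\Delta_\theta={}&\frac1n\sum_i\max_{t\in\{t_i^-,t_i^+\}}\big[\ell_i(t)-\ell_i(t_i')+\theta\alpha_i'(t-t_i')\big]\\&+\sum_j\max_{v\in\{v_j^-,v_j^+\}}\big[\rho_j^*(v)-\rho_j^*(v_j')-\theta w_j'(v-v_j')\big].\end{aligned}$$

The sphere of [1, Theorem 1] has radius $\sqrt{2\Delta_0/\lambda}$. Both $\Delta_0$ and $\Delta_1$ cost $O(M)$ operations after training, because complete rows and columns contribute zero.

**Theorem 1.** For every loss and penalty in Section 2.1,

$$\mathcal W^*\subseteq\Big\{w:\|w-w'\|\le\sqrt{2\min\{\Delta_0,\Delta_1\}/\lambda}\Big\}.$$

If every $\ell_i'$ is $\beta$-Lipschitz, then

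$$\Delta_1\le\frac\beta{2n}\|t^+-t^-\|^2+\frac1{2\lambda}\|v^+-v^-\|^2.$$

For such losses the radius is thus linear in the interval widths. The sphere can also be used to verify the conditions of Proposition 1 for the squared loss.

### 3.2 Step 2

From now on the problem is smooth. For completions $A$ and $B$, define

$$H_A=\nabla^2P_A(w(A)),\qquad p_A=H_A^{-1}x,\qquad \xi_i=G_i(b_i,w(A))-G_i(a_i,w(A)),$$

$$\Lambda_A(B)=-\frac1n\sum_ip_A^\top\xi_i,\qquad S_A(B)=\frac1n\sum_i\|\xi_i\|,\qquad \tilde S_A(B)=\frac1n\sum_{i\in\mathcal I}\max_{e\in\mathcal B_i}|e^\top\xi_i|.$$

Here $\Lambda_A(B)$ is the influence-function estimate of $F(B)-F(A)$. The other two quantities measure the distance from $A$ to $B$. Since $\xi_i\in V_i$,

$$\tilde S_A(B)\le S_A(B)\le\sqrt m\,\tilde S_A(B).\tag{3}$$

For $\tau\ge0$, let $\Psi_A(\tau)=\max_B[\Lambda_A(B)+\tau\tilde S_A(B)]$. This maximum separates over rows:

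$$\Psi_A(\tau)=\frac1n\sum_{i\in\mathcal I}\ \max_{e\in\pm\mathcal B_i}\ \max_{b\in\mathcal X_i}\ (\tau e-p_A)^\top\big[G_i(b,w(A))-G_i(a_i,w(A))\big].$$

Evaluating it requires at most $4M$ *row problems* of the form

$$\max_{b\in\mathcal X_i}\ \ell_i'(b^\top w)\,b^\top v.$$

To solve a row problem, map the box to the plane by $b\mapsto(t,q)=(b^\top w,b^\top v)$. The image is a possibly degenerate polygon with at most $2m$ edges, found by sorting the directions $(w_j,v_j)$ of the missing coordinates. The objective $\ell_i'(t)q$ is linear in $q$, so a maximum lies on an edge.

If $t$ or $q$ is constant on the edge, its endpoints suffice. Otherwise $q=c_1t+c_2$ with $c_1\ne0$, and for the logistic loss an interior stationary point solves

$$y_it-e^{-y_it}=1-y_ic_2/c_1.$$

The left side is strictly monotone, so there is at most one solution. For the squared loss the stationarity equation is linear. Given $o_i^\top w$ and $o_i^\top v$, a row problem for either loss costs $O(m\log m)$ operations and $O(m)$ scalar root computations.

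**Theorem 2.** For a smooth problem and any test input $x$, put

$$U_0=F(A_0)+\Psi_{A_0}(0)+16\|x\|_{\mathcal X}\,\mu^2/\lambda^6.$$

Then $F^*\le U_0\le F^*+32\|x\|_{\mathcal X}\,\mu^2/\lambda^6$.

### 3.3 Step 3

Suppose that the problem is $\kappa$-regular, and set

$$K=3\kappa\|x\|_{\mathcal X}/\lambda^4,\qquad s_j=2^{1-j}\mu/\lambda.$$

**Algorithm 1 (Step 3).** The inputs are $x$, any completion $A_0$, and $k\ge1$.

1. For $j=0,\dots,k-1$, compute $w(A_j)$ and $p_{A_j}$. Then solve one row problem per incomplete row to find $A_{j+1}$ with
$$\Lambda_{A_j}(A_{j+1})\ge\max_B\Lambda_{A_j}(B)-Ks_k^2.$$
2. Compute $w(A_k)$ and $p_{A_k}$.
3. Return $A_k$ and
$$U_k=F(A_k)+\max\Big\{\Psi_{A_k}(0)+mKs_k^2,\ \max_{0\le j<k}\big[\Psi_{A_k}(\tfrac32mKs_j)-\tfrac12mKs_j^2\big]\Big\}.$$

The following theorem is our main result.

**Theorem 3.** Every $\kappa$-regular problem has a closed cone $\mathcal G\subseteq\mathbb R^d$, independent of $k$ and $A_0$, for which the following hold.

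**(a) Safety.** For every $x\in\mathbb R^d$ and $k\ge1$,

$$F(A_k)\le F^*\le U_k.$$

**(b) Exactness.** For every $x\in\mathcal G$ and $k\ge1$,

$$U_k-F(A_k)\le\frac{960\,m\kappa\,\|x\|_{\mathcal X}\,\mu^2}{\lambda^8}\,4^{-k}.$$

**(c) Size of the exceptional set.** Let $x=x_0+\sigma g$, with arbitrary $x_0\in\mathbb R^d$ and $\sigma>0$. For every $Z\ge\sigma$,

$$\Pr\big[x\notin\mathcal G,\ \|x\|_{\mathcal X}\le Z\big]\le\frac{42000\,m\kappa\gamma Z}{\sigma\lambda^7}\,\mu.$$

The training data, the missing positions and the intervals are not assumed to be random.

**Corollary 1.** Consider logistic regression normalized as in Definition 1, with $\|o_i\|\ge\nu$ on incomplete rows and $0<\mu\le1/2$. For all but a fraction

$$O\!\left(\frac{m\,(m+\log(n/\mu))}{\nu\lambda^7}\,\mu\right)$$

of unit test inputs, both endpoints of the true prediction range are computed and certified to any accuracy $\varepsilon\in(0,1)$ with $k=O(\log(m/(\nu\lambda\varepsilon)))$. The cost is $O(k)$ trainings and linear solves, $O(knd)$ further operations, and $O(kM)$ row problems. The exceptional set does not depend on $\varepsilon$.

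As in [1], we treat training as exact, and we do the same for linear solves and scalar roots. For the logistic loss, finite precision suffices: the computed objectives are Lipschitz in $(w,p)$ on bounded sets, line 1 has a tolerance, and $U_k$ can be rounded upward.

## 4 Comparison and Limits

We compare the methods analytically. If $A_0$ is the midpoint completion, as in the experiments of [1], the subgradient inequality applied to each term of $\Delta_0$ gives

$$\Delta_0\ge\frac1n\sum_{i,j}|\alpha_i'w_j'|\,(\overline x_{ij}-\underline x_{ij}).$$

Suppose that $|\alpha_i'w_j'|\ge c>0$ at the missing positions. The IPUB radius is then at least $\sqrt{2c\mu/\lambda}$. By Lemma 1, the true deviation $F^*-F(A_0)$ is at most $4\mu/\lambda^3$ for a unit test input. The table summarizes the errors as $\mu\to0$, with $c,\lambda,m,\kappa$ fixed.

| Bound | Excess over $F^*$ | Unit test inputs | Trainings |
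|---|---|---|---|
| IPUB [1] | $\Omega(\sqrt\mu)$ | all | 1 |
| Step 2 | $O(\mu^2)$ | all | 1 |
| Step 3 | $O(4^{-k}\mu^2)$ | all but a fraction $O(\mu\log(n/\mu))$ | $k$ more per endpoint |

**Theorem 4.** Fix $C,\eta>0$. Unless P = NP, no polynomial-time algorithm approximates $F^*$ within $C\mu^{2+\eta}$ on all inputs. This holds for logistic regression with $\lambda=1$, $\nu=1/2$, $\|x\|=1$, rows in the unit ball, and at most one missing entry per row.

Unless P = NP, the exponent of $\mu$ in Theorem 2 is therefore optimal, and the exceptional set in Theorem 3 cannot always be empty.

Our results have three limits. For the hinge loss and the elastic net penalty, only Theorem 1 applies. For the squared loss, Theorem 2 always applies, but Theorem 3 needs regularity. Finally, the constants and powers of $\lambda$ are not optimized, so Theorem 3(c) is informative only for small $\mu$.

## 5 Conclusion

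We showed that the sphere bound for learning with interval-valued missing entries can be refined to the true prediction range. For logistic regression with a small amount of uncertainty, logarithmically many retrainings suffice for most test inputs, in any dimension. The bounds remain safe for every input, and their worst-case error has the best exponent attainable in polynomial time unless P = NP.

## Appendix A: Proofs

We first bound the error of the influence-function estimate. Put $R=2\|x\|_{\mathcal X}/\lambda^2$, so that $K=3\kappa R/(2\lambda^2)$.

Definition 1 gives the following for $a\in\mathcal X_i$ and $w,w+u\in\mathcal W^*$. The norms of $G_i(a,w)$ and $J_i(a,w)$ are at most 1. Each of them changes by at most $\|u\|$ when $w$ is replaced by $w+u$. Moreover,

$$G_i(a,w+u)=G_i(a,w)+J_i(a,w)u+r,\qquad r\in V_i,\quad\|r\|\le\tfrac12\|u\|^2.\tag{4}$$

Each $J_i$ is symmetric with range in $V_i$. We also have $\lambda I\preceq H_A\preceq2I$, and stationarity gives $\|w(A)\|\le1/\lambda$.

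**Lemma 1.** Consider a smooth problem, any $x$, and completions $A,B$. Put $u=w(B)-w(A)$ and $S=S_A(B)$. Then:

(a) $\|p_A\|_{\mathcal X}\le R$, $\ \|u\|\le S/\lambda$, $\ S\le2\mu/\lambda$, and $|x^\top u|\le RS$.

(b) $|x^\top u-\Lambda_A(B)|\le8\|x\|_{\mathcal X}\,\mu S/\lambda^5$.

(c) If the problem is $\kappa$-regular, then $|x^\top u-\Lambda_A(B)|\le KS^2$.

*Proof.* Write $w=w(A)$. For a unit vector $v\in V_i$, let $z=H_A^{-1}v$. Then

$$\lambda z=v-\frac1n\sum_lJ_l(a_l,w)z,$$

where the $l$-th summand lies in $V_l$ and has norm at most $1/\lambda$. Hence $|p_A^\top v|=|x^\top z|\le\|x\|_{\mathcal X}(1+1/\lambda)/\lambda\le R$.

Since $\nabla P_B(w)=\frac1n\sum_i\xi_i$, strong convexity gives $\|u\|\le S/\lambda$. The estimate $\|\xi_i\|\le(1+\|w\|)\|b_i-a_i\|$ gives $S\le2\mu/\lambda$.

Subtracting the two stationarity conditions yields

$$\lambda u+\frac1n\sum_i\big[G_i(b_i,w+u)-G_i(a_i,w)\big]=0.\tag{5}$$

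The $i$-th bracket lies in $V_i$ and has norm at most $\|\xi_i\|+\|u\|$. Thus $|x^\top u|\le\|x\|_{\mathcal X}(S+S/\lambda)/\lambda\le RS$, which completes (a).

Let $E_i=J_i(b_i,w)-J_i(a_i,w)$. Substituting (4) in (5) gives

$$H_Au+\frac1n\sum_i(\xi_i+E_iu+r_i)=0.$$

Take the inner product with $p_A$. Since $E_iu+r_i\in V_i$,

$$|x^\top u-\Lambda_A(B)|\le R\Big(\frac S\lambda\cdot\frac1n\sum_i\|E_i\|+\frac{S^2}{2\lambda^2}\Big).$$

We always have $\|E_i\|\le(2+\|w\|)\|b_i-a_i\|$, so $\frac1n\sum_i\|E_i\|\le3\mu/\lambda$. The right side is then at most $4R\mu S/\lambda^3$, which is (b). Under regularity, $\frac1n\sum_i\|E_i\|\le\kappa S$, which gives (c). ∎

**Proof of Proposition 1.** Complete rows satisfy Definition 2 trivially. Fix $i\in\mathcal I$, $a,b\in\mathcal X_i$ and $w\in\mathcal W^*$. Write $\theta_a=\ell_i'(a^\top w)$ and $\psi_a=\ell_i''(a^\top w)$, and likewise for $b$. Let $\xi=\theta_bb-\theta_aa$.

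The observed part of $\xi$ is $(\theta_b-\theta_a)o_i$, and $\theta_a(b-a)=\xi-(\theta_b-\theta_a)b$. Since $\nu\le1$,

$$|\theta_b-\theta_a|\le\|\xi\|/\nu,\qquad|\theta_a|\,\|b-a\|\le2\|\xi\|/\nu.$$

Under condition 1 we have $\psi_a\le c|\theta_a|$, and integration gives $|\psi_b-\psi_a|\le c|\theta_b-\theta_a|$. Under condition 2 we have $\psi_b=\psi_a$ and $\psi_a\|b-a\|\le c|\theta_b-\theta_a|$. In both cases,

$$\|\psi_bbb^\top-\psi_aaa^\top\|\le|\psi_b-\psi_a|+2\psi_a\|b-a\|\le5c\|\xi\|/\nu.\qquad∎$$

**Proof of Theorem 1.** For a completion $B$, let $t=Bw'$ and $v=B^\top\alpha'/n$. As in [1], strong convexity and duality give

$$\begin{aligned}\frac\lambda2\|w(B)-w'\|^2&\le P_B(w')-D_B(\alpha')\\&=\frac1n\sum_i[\ell_i(t_i)-\ell_i(t_i')]+\sum_j[\rho_j^*(v_j)-\rho_j^*(v_j')].\end{aligned}$$

Both $\frac1n\alpha'^\top(t-t')$ and $w'^\top(v-v')$ equal $\frac1n\alpha'^\top(B-A_0)w'$. We may therefore add $\theta$ times the first and subtract $\theta$ times the second. Each resulting summand is convex in $t_i$ or $v_j$, so it is maximized at an endpoint. This bounds the gap by $\Delta_\theta$.

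For $\theta=1$, the summands are first-order Taylor remainders of $\ell_i$ and $\rho_j^*$. The derivatives of these functions are $\beta$-Lipschitz and $(1/\lambda)$-Lipschitz respectively, which gives the last claim. ∎

**Proof of Theorem 2.** Lemma 1(a) and (b) give, for every $B$,

$$|F(B)-F(A_0)-\Lambda_{A_0}(B)|\le16\|x\|_{\mathcal X}\,\mu^2/\lambda^6.$$

Maximize over $B$. ∎

The next lemma is the isolation result behind Theorem 3. For a nonempty compact set $\mathcal C\subset\mathbb R^d$, define its Gaussian width and its near-optimal sets by

$$\omega(\mathcal C)=\mathbb E_{g'}\max_{w\in\mathcal C}g'^\top w,\qquad \mathcal C_x(\eta)=\Big\{w\in\mathcal C:x^\top w\ge\max_{z\in\mathcal C}x^\top z-\eta\Big\}.$$

**Lemma 2.** For $x=x_0+\sigma g$ and every $L>0$,

$$\Pr\big[\exists\,\eta>0:\ \omega(\mathcal C_x(\eta))^2>L\eta\big]\le\frac{16\,\omega(\mathcal C)}{\sigma L}.$$

*Proof.* The statement is invariant under translation of $\mathcal C$, so assume $0\in\mathcal C$. We may also assume $\omega(\mathcal C)<\sigma L/16$, since otherwise the bound is trivial. Put

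$$f(g)=\max_{w\in\mathcal C}(x_0+\sigma g)^\top w,\qquad h(g)=\max_{w\in\mathcal C}g^\top w\ge0.$$

The Ornstein–Uhlenbeck operators

$$T_tf(g)=\mathbb E_{g'}f\big(e^{-t}g+\sqrt{1-e^{-2t}}\,g'\big)$$

form a Markov semigroup that preserves the Gaussian measure. Restrict the maximum inside $T_tf$ to $\mathcal C_x(\eta)$, and use $(1-e^{-t})g^\top w\le t\,h(g)$. For all $\eta\ge0$ this gives

$$T_tf(g)-f(g)\ge-\eta-\sigma t\,h(g)+\sigma\sqrt{1-e^{-2t}}\ \omega(\mathcal C_x(\eta)).\tag{6}$$

Let $\varphi_t=(T_tf-f)/t$. Taking $\eta=0$ in (6) shows $\varphi_t\ge-\sigma h$. Since $\mathbb E\varphi_t=0$, we obtain

$$\mathbb E(\varphi_t)_+=\mathbb E(\varphi_t)_-\le\sigma\omega(\mathcal C).$$

By telescoping, $\varphi_{kt}=\frac1k\sum_{j<k}T_t^j\varphi_t$. Applying (2) to $(\varphi_t)_+$ therefore gives $\Pr[\sup_k\varphi_{kt}>s]\le\sigma\omega(\mathcal C)/s$.

Take $t=2^{-r}$ and let $r\to\infty$. These events increase, and $\varphi_t(g)$ is continuous in $t>0$ because $f$ is Lipschitz. Hence

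$$\Pr\Big[\sup_{t>0}\varphi_t>s\Big]\le\sigma\omega(\mathcal C)/s.\tag{7}$$

Markov's inequality gives the same bound for $\Pr[\sigma h>s]$.

Now suppose that $v=\omega(\mathcal C_x(\eta))$ satisfies $v^2>L\eta$ for some $\eta>0$. Choose $\sqrt t=2\eta/(\sigma v)$. Then $\sqrt t<2v/(\sigma L)<1/8$, so $1-e^{-2t}\ge t$. By (6),

$$\varphi_t+\sigma h\ge\frac{\sigma v\sqrt t-\eta}{t}=\frac{\sigma^2v^2}{4\eta}>\frac{\sigma^2L}4.$$

Thus $\sup_t\varphi_t$ or $\sigma h$ exceeds $s=\sigma^2L/8$. Adding the two probability bounds proves the lemma. ∎

**Proof of Theorem 3.** For a maximizer $A^*$ of $F$, abbreviate $w(A^*),H_{A^*},p_{A^*},\Lambda_{A^*},S_{A^*}$ as $w_*,H_*,p_*,\Lambda_*,S_*$. Define $\mathcal G$ as the set of $x$ for which some maximizer satisfies

$$\Lambda_*(B)\le-5mK\,S_*(B)^2\qquad\text{for all completions }B.\tag{8}$$

This set is a cone by homogeneity, and it is closed by continuity and compactness.

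If $K=0$, Lemma 1(a) shows that $F$ is constant and $\Lambda=0$. Then $x\in\mathcal G$ and $U_k=F(A_k)=F^*$. We assume $K>0$ below.

***Part (a).*** Define

$$q(t)=\max\Big\{s_k^2,\ \max_{0\le j<k}\big(\tfrac32s_jt-\tfrac12s_j^2\big)\Big\}.$$

Exchanging maxima in the definition of $U_k$ gives

$$U_k=F(A_k)+\max_B\big[\Lambda_{A_k}(B)+mK\,q(\tilde S_{A_k}(B))\big].\tag{9}$$

For $0\le t\le s_0$,

$$t^2\le q(t)\le\tfrac98t^2+s_k^2.\tag{10}$$

For the left inequality, use the constant term if $t\le s_k$, and use $(t-s_j)(t-s_j/2)\le0$ if $t\in[s_j/2,s_j]$. The right inequality follows from $(3t-2s_j)^2\ge0$.

Lemma 1(a) gives $\tilde S_{A_k}(B)\le s_0$. Lemma 1(c) and (3) give

$$F(B)\le F(A_k)+\Lambda_{A_k}(B)+mK\tilde S_{A_k}(B)^2.$$

By (9) and (10), $F(B)\le U_k$ for every $B$. Finally, $F(A_k)\le F^*$ because $A_k$ is a completion.

***Part (b).*** Fix a maximizer $A^*$ satisfying (8). We first prove by induction that

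$$S_*(A_j)\le s_j\qquad(0\le j\le k).\tag{11}$$

The case $j=0$ is Lemma 1(a). For $j<k$, write $A=A_j$, $B=A_{j+1}$, $s=s_j$ and $S=S_*(B)$. Let $w=w(A)$ and $u=w-w_*$. The induction hypothesis gives $\|u\|\le s/\lambda$.

Comparing $B$ with $A^*$ in line 1 of the algorithm gives

$$\frac1n\sum_ip_A^\top\big[G_i(b_i,w)-G_i(a_i^*,w)\big]\le Ks_k^2\le\tfrac14Ks^2.$$

Let $\xi_i$ and $E_i$ be the differences of $G_i(\cdot,w_*)$ and $J_i(\cdot,w_*)$ between $b_i$ and $a_i^*$. By (4), the $i$-th bracket equals $\xi_i+E_iu+r_i$, where $r_i\in V_i$ and $\|r_i\|\le\|u\|^2$. Regularity and $\|p_A\|_{\mathcal X}\le R$ now imply

$$\frac1n\sum_ip_A^\top\xi_i\le\tfrac14Ks^2+R\Big(\frac{\kappa sS}\lambda+\frac{s^2}{\lambda^2}\Big).\tag{12}$$

Next, $p_*-p_A=H_A^{-1}(H_A-H_*)p_*$. The matrix $H_A-H_*$ is the average of the matrices $J_i(a_i,w)-J_i(a_i^*,w_*)$. The $i$-th of these vanishes on $V_i^\perp$. Their average norm is at most $\|u\|+\kappa S_*(A)\le2\kappa s/\lambda$. Therefore

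$$\|p_*-p_A\|\le2\kappa Rs/\lambda^2.$$

Combining this with (12) and $\kappa R/\lambda^2=2K/3$, we get

$$-\Lambda_*(B)=\frac1n\sum_ip_*^\top\xi_i\le\tfrac14Ks^2+\tfrac23K(3sS+s^2)\le K(2sS+s^2).$$

By (8) and $m\ge2$, it follows that $10S^2\le2sS+s^2$. If $S>s/2$, the right side is less than $8S^2$, a contradiction. This proves (11).

We now bound $U_k-F(A_k)$. Since $G_i$ is 1-Lipschitz in $w$, any completions $A,B$ satisfy

$$S_A(B)\le S_*(B)+S_*(A)+2\|w(A)-w_*\|\le S_*(B)+3S_*(A)/\lambda.\tag{13}$$

Equations (3), (9), (10) and Lemma 1(c), together with $1+\frac98m\le2m$, give

$$U_k\le\max_B\big[F(B)+2mK\,S_{A_k}(B)^2\big]+mKs_k^2.$$

By (11) and (13), $S_{A_k}(B)^2\le2S_*(B)^2+18s_k^2/\lambda^2$. By (8) and Lemma 1(c), $F(B)\le F^*-4mK\,S_*(B)^2$. The terms in $S_*(B)^2$ cancel, leaving

$$U_k\le F^*+37mKs_k^2/\lambda^2.\tag{14}$$

For the other side, take $A=A_{k-1}$. Equations (11) and (13) give $S_A(A^*)\le6s_k/\lambda$ and $S_A(A_k)\le7s_k/\lambda$. Applying Lemma 1(c) twice and then line 1 of the algorithm,

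$$F^*-F(A_k)\le\Lambda_A(A^*)-\Lambda_A(A_k)+85Ks_k^2/\lambda^2\le86Ks_k^2/\lambda^2\le43mKs_k^2/\lambda^2.$$

Adding (14) gives $U_k-F(A_k)\le80mKs_k^2/\lambda^2$, which is the stated bound.

***Part (c).*** If $\gamma\mu>\lambda^5/256$, the claimed bound exceeds 1. Assume therefore that $\gamma\mu\le\lambda^5/256$.

Fix $x\notin\mathcal G$ with $\|x\|_{\mathcal X}\le Z$, and fix any maximizer $A^*$. Some completion $B$ violates (8). With $S=S_*(B)$, this means $\Lambda_*(B)>-5mKS^2$, which forces $S>0$. We show that this one completion produces a near-optimal set of large width.

For $\Theta\subseteq[n]$, let $B_\Theta$ have rows $b_i$ for $i\in\Theta$ and rows $a_i^*$ otherwise. It is a completion, and

$$S_*(B_\Theta)\le S,\qquad\Lambda_*(B_\Theta)+\Lambda_*(B_{[n]\setminus\Theta})=\Lambda_*(B).$$

Optimality of $A^*$ and Lemma 1(c) give $\Lambda_*(B_{[n]\setminus\Theta})\le KS^2$. A second use of Lemma 1(c) gives

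$$F(B_\Theta)\ge F^*-(5m+2)KS^2\ge F^*-\eta,\qquad\eta:=18m\kappa ZS^2/\lambda^4.$$

So every $w(B_\Theta)$ belongs to the near-optimal set $\mathcal W^*_x(\eta)$.

Let $\xi_i$ be the row differences for the pair $(A^*,B)$. Apply Lemma 1(b) with test input $g'$, and choose $\Theta=\{i:g'^\top H_*^{-1}\xi_i<0\}$. Then

$$\max_\Theta g'^\top\big(w(B_\Theta)-w_*\big)\ge\frac1n\sum_i\big(-g'^\top H_*^{-1}\xi_i\big)_+-\frac{8\|g'\|_{\mathcal X}\,\mu S}{\lambda^5}.$$

Take expectations over $g'$. Using (1) and $\|H_*^{-1}\xi_i\|\ge\|\xi_i\|/2$,

$$\omega(\mathcal W^*_x(\eta))\ge\Big(\frac1{2\sqrt{2\pi}}-\frac1{32}\Big)S>\frac S6.$$

The event of Lemma 2 therefore occurs for $\mathcal C=\mathcal W^*$ and $L=\lambda^4/(648m\kappa Z)$. Lemma 1(a) with test input $g'$, together with (1), gives $\omega(\mathcal W^*)\le4\gamma\mu/\lambda^3$. The probability is thus at most

$$\frac{16\,\omega(\mathcal W^*)}{\sigma L}\le\frac{41472\,m\kappa\gamma Z\mu}{\sigma\lambda^7}.\qquad∎$$

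**Proof of Corollary 1.** Proposition 1 allows $\kappa=5/\nu$. Apply Theorem 3(c) with $x_0=0$, $\sigma=1$ and $Z=\gamma+\sqrt{2\log(1/\mu)}$. By (1), $\Pr[\|g\|_{\mathcal X}>Z]\le\mu$. Also $\gamma Z=O(m+\log(n/\mu))$.

Since $\mathcal G$ is a cone, its Gaussian measure equals the fraction of unit vectors it contains. A union bound covers $x$ and $-x$. Theorem 3(b) gives the value of $k$, and the operation count follows from Algorithm 1. ∎

**Proof of Theorem 4.** We may assume $\eta\le1$. We reduce from MAX-CUT on a graph with vertex set $[N]$ and $N'$ edges. Set $n=2N+2N'$ and $\delta=n^{-\lceil6/\eta\rceil}$. Use features $0,1,\dots,N$ and the following rows.

- For each vertex $j$, take the row $\frac12e_0+t_je_j$ with label $+1$, where $t_j\in[-\delta,\delta]$ is missing. Also take the complete row $\frac12e_0$ with label $-1$.
- For each edge $\{j,l\}$, take two complete rows $(e_j+e_l)/n$ with opposite labels.

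Let $\lambda=1$ and $x=-e_0$. Then $\nu=1/2$ and $\mu\le\delta$. The constants in the following expansions are absolute.

Since $\nabla P_A(0)=-(0,t)/(2n)$, the model $w=w(A)$ satisfies $\|w\|\le\delta$. Using $\ell_i'(z)=-y_i/2+z/4+O(|z|^3)$, stationarity becomes

$$\Big(I+\frac{A^\top A}{4n}\Big)w=\frac{(0,t)}{2n}+O(\delta^3).$$

Write $w=(w_0,\bar w)$ and $c_0=1+N/(8n)$. Let $Q$ be the $N\times N$ matrix $\sum_{\{j,l\}}(e_j+e_l)(e_j+e_l)^\top$, summed over the edges. The two blocks of the equation are

$$c_0w_0+\frac{t^\top\bar w}{8n}=O(\delta^3),\qquad\Big(I+\frac Q{2n^3}\Big)\bar w=\frac t{2n}+O(\delta^2).$$

Hence, uniformly over completions,

$$F(A)=-w_0=\frac1{16c_0n^2}\,t^\top\Big(I+\frac Q{2n^3}\Big)^{-1}t+O(\delta^3).$$

The quadratic form is convex, so it is maximized at some $t=\delta s$ with $s\in\{\pm1\}^N$. Since $0\preceq Q\preceq nI$, the inverse matrix differs from $I-Q/(2n^3)$ by at most $1/(4n^4)$ in norm. Moreover, $s^\top Qs$ is four times the number of edges not cut by $s$. If $u^*$ is the minimum number of uncut edges, it follows that

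$$\Big|u^*-\Big(\frac{n^3N}2-\frac{8c_0n^5}{\delta^2}F^*\Big)\Big|\le\frac1{16}+O(n^5\delta).$$

An error of $C\mu^{2+\eta}$ in $F^*$ adds $O(Cn^5\delta^\eta)=O(C/n)$ to the right side. For large $n$, rounding recovers $u^*$, and hence the maximum cut value $N'-u^*$. The instance has polynomial bit length, which completes the reduction. ∎
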